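# HOW LARGE A DOUBLE BRACKET SYSTEM MUST BE TO SOLVE LINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Brockett showed that $\dot H=[H,[H,N]]$ solves any bounded linear programming problem if the matrices are given one row for each vertex of the constraint set. We ask whether much smaller matrices will do. We allow $H$ any fixed spectrum, let $N$ be any affine function of the cost vector, and read the answer from a maximizing steady state through the adjoint of that function. For an explicit centrally symmetric polytope in $\mathbf R^d$ with at most $8d^2$ facets, and for $3\le D\le\sqrt d$, the least number $k$ of rows which guarantees a feasible answer within a factor $D$ of the optimum satisfies

$$\frac{c\,d}{D^2\log d}\le\log 2k\le\frac{C\,d\log D}{D^2}.$$

On this problem a system of polynomial size therefore gains at most a logarithmic factor over the $\sqrt d$ obtained by replacing the polytope with an ellipsoid. For the $n$ by $n$ assignment problem, with integer weights between $-n$ and $n$ and bounded additive error, $k$ must be exponential in $n$. The lower bounds come from two majorization inequalities for the eigenvalues of a randomly perturbed symmetric matrix.

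## Introduction

When a differential equation is offered as a means of computation, the size of the machine has to be counted along with the time it takes to settle. Brockett [1] showed that the isospectral flow

$$\dot H=[H,[H,N]]\tag{1}$$

can maximize a linear function over a polytope. His construction takes $H$ of rank one and $N$ diagonal, with a row for each vertex, so that the assignment problem receives $n!$ rows. He remarked that other ways of generating the polytope might serve better, and there are grounds for hope. With other spectra, $k$ rows handle a permutohedron with $k!$ vertices and $2d$ rows handle the $d$-dimensional cube. With noncommuting data, $d+1$ rows handle a Euclidean ball. Later work estimated the rate of convergence [2] or avoided the list of vertices by changing the equation [3,4]. We know of no earlier superpolynomial lower bound on the size of (1) for the approximate solution of a linear program given by polynomially many inequalities.

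Our main result is that, in the model described in the next section, no choice of spectrum and no use of noncommuting data makes (1) a small linear programming machine. Theorems 3 and 4 determine the worst-case exchange between size and accuracy for centrally symmetric polytopes, up to logarithmic factors in the exponent. Theorem 5 treats the assignment problem. The closest earlier work concerns (i) polyhedral joint numerical ranges, for which Li, Poon and Wang [5] reduce exact representations to diagonal ones, (ii) the noncommutative Khintchine inequality of Lust-Piquard and Pisier [6], whose proof by Haagerup and Musat [7] we adapt, and (iii) lower bounds for semidefinite formulations [8,9]. The last of these cannot give superpolynomial bounds for our polytopes, which have small linear descriptions to begin with.

## The Steady States of the Flow

Given matrices $X_1,\dots,X_m$ and $c\in\mathbf R^m$, we write $X(c)=\sum_{i=1}^m c_iX_i$. The eigenvalues of a symmetric matrix are listed in decreasing order, and $S_j$ denotes the sum of the first $j$ of them. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

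A *realization of order $k$* consists of real symmetric $k$ by $k$ matrices $Q,N_0,N_1,\dots,N_d$ and a vector $x_0\in\mathbf R^d$. For a cost vector $c$ we run (1) on the set of matrices $H=\Theta^TQ\Theta$, with $\Theta$ orthogonal, using

$$N=N_0+N(c),\qquad x=x_0+(\operatorname{tr}HN_1,\dots,\operatorname{tr}HN_d).\tag{2}$$

The flow ascends $\operatorname{tr}HN=\operatorname{tr}HN_0+\langle c,x-x_0\rangle$. From almost every initial state it tends to a global maximizer; see [1], and [10] for repeated eigenvalues. We call $x$ a *steady output for $c$* if it comes from such a maximizer.

Brockett's construction has $Q=\operatorname{diag}(1,0,\dots,0)$, $N_0=0$ and $x_0=0$, and the diagonal of $N_i$ lists the $i$th coordinates of the vertices. The matrix $N_0$ adds real freedom. It can act as a penalty, so that states with infeasible outputs are permitted. By separating blocks, it also lets one system do the work of several in parallel.

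Consider the convex function

$$\phi(c)=\langle c,x_0\rangle+\max_H\operatorname{tr}H(N_0+N(c)).$$

Fix a base point $c_0$ and put $A=N_0+N(c_0)$. Define the second differences

$$\chi(b)=\phi(c_0+b)+\phi(c_0-b)-2\phi(c_0),$$

$$\psi_j(X)=S_j(A+X)+S_j(A-X)-2S_j(A).$$

These are even, convex and nonnegative, and they vanish at zero. Also $\psi_j(X+sI)=\psi_j(X)$ for every scalar $s$. The maximum of $\operatorname{tr}HN$ is $\sum_i\lambda_i(Q)\lambda_i(N)$, so summation by parts gives

$$\chi(b)=\sum_{j<k}w_j\psi_j(N(b)),\qquad w_j=\lambda_j(Q)-\lambda_{j+1}(Q)\ge0.\tag{3}$$

**Lemma 1:** Let $x_\pm$ be steady outputs for $c_0\pm b$, and let $g=\langle b,x_+-x_-\rangle$. Then $\chi(b)\le g$, and $(s-1)g\le\chi(sb)$ for every real $s$.

**Proof:** A maximizing $H$ for one cost is a competitor for every other cost. Hence

$$\phi(c_0\pm sb)\ge\phi(c_0\pm b)\pm(s-1)\langle b,x_\pm\rangle .$$

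Adding the two inequalities gives $\chi(sb)\ge\chi(b)+(s-1)g$. For the first assertion set $s=0$, and for the second use $\chi(b)\ge0$.

Because the weights in (3) are nonnegative, a linear inequality which holds for all the $\psi_j$ at once holds for every choice of $Q$. We now establish two such inequalities.

## Two Inequalities for Eigenvalues

In this section $A,X_1,\dots,X_m$ are arbitrary real symmetric $k$ by $k$ matrices, and $\sigma_1,\dots,\sigma_m$ are independent uniform signs. There is a universal constant $0<\kappa\le1$ such that the next two theorems hold with

$$\delta=\kappa/\sqrt{\log 2k}.$$

**Theorem 1:** With probability at least $3/4$,

$$\psi_j\big(\delta X(\sigma)/\sqrt m\big)\le\sum_{i=1}^m\psi_j(X_i)\qquad\text{for all } j<k.$$

**Theorem 2:** Let $\epsilon_1,\dots,\epsilon_m$ be uniform signs, any four of which are independent. With probability at least $3/4$ over $\sigma$,

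$$\psi_j(\delta X(\sigma))\le\mathbf E\,\psi_j(X(\epsilon))\qquad\text{for all } j<k.$$

Writing $\lambda$ for the vector of eigenvalues, theorem 2 says that $\lambda(A+\delta X(\sigma))+\lambda(A-\delta X(\sigma))$ is usually majorized by $\mathbf E[\lambda(A+X(\epsilon))+\lambda(A-X(\epsilon))]$.

Theorem 1 is a relative of the type 2 inequality for matrix norms [11]. For $A=0$, theorem 2 is close to the Khintchine inequalities for unitarily invariant norms [6,7,12]. The difficulty here is that $A$ may be arbitrarily large, with eigenvalue gaps on many scales, and yet no term involving $A$ may be lost.

We first describe the set $\{\psi_j\le1\}$ by means of a norm. Fix $j<k$, write $\psi=\psi_j$, and choose a basis in which $A=\operatorname{diag}(a_1,\dots,a_k)$ with $a_1\ge\dots\ge a_k$. Partition matrices into blocks of sizes $j$ and $k-j$. Let $Z^\circ$ be the block diagonal part of $Z$, and let $\Pi=\operatorname{diag}(I,0)$. The convex function

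$$f(s)=\sum_{i\le j}(s-a_i)_++\sum_{i>j}(a_i-s)_+$$

vanishes on $[a_{j+1},a_j]$ and tends to infinity at both ends of the line. Thus $\{f\le1\}$ is an interval $[\alpha,\beta]$ with $\alpha<a_{j+1}\le a_j<\beta$, and

$$M=\operatorname{diag}(A_{11}-\alpha I,\ \beta I-A_{22})$$

is positive definite. Put

$$\mathcal B=\{Z=Z^T:\ \|Z\|\le1,\ \ \operatorname{tr}MZ^2\le1,\ \ \|M^{1/2}Z^\circ M^{1/2}\|_1\le1\},$$

and let $\nu(X)=\max_{Z\in\mathcal B}\operatorname{tr}XZ$. This is a norm on symmetric matrices. The third constraint shows that

$$\nu(M^{1/2}VM^{1/2})\le\|V\|\qquad\text{for symmetric } V=V^\circ.\tag{4}$$

**Lemma 2:** (a) If $\nu(X)\le1/4$, then $\psi(X)\le1$.

(b) If $\psi(X)\le1$, then $X=sI+M^{1/2}VM^{1/2}+R$, where $V=V^\circ$ is symmetric, $\|V\|\le2$ and $\nu(R)\le8\sqrt{\psi(X)}$.

**Proof:** (a) Let $H$ be an orthogonal projection of rank $j$. Put $Z=H-\Pi$, $U=I-H_{11}$ and $W=H_{22}$. Then $0\le U\le I$, $0\le W\le I$, $\operatorname{tr}U=\operatorname{tr}W$, and

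$$Z^\circ=\operatorname{diag}(-U,W),\qquad Z^2=\operatorname{diag}(U,W).$$

The number $\gamma=-\operatorname{tr}ZA=\operatorname{tr}A_{11}U-\operatorname{tr}A_{22}W$ is nonnegative, and

$$\operatorname{tr}M_{11}U=\gamma+\operatorname{tr}(A_{22}-\alpha I)W\le\gamma+f(\alpha),$$

$$\operatorname{tr}M_{22}W=\gamma+\operatorname{tr}(\beta I-A_{11})U\le\gamma+f(\beta).$$

Since $f(\alpha)=f(\beta)=1$, we have $Z\in2(1+\gamma)\mathcal B$. Therefore

$$\operatorname{tr}Z(A\pm X)\le(1+\gamma)/2-\gamma\le1/2.$$

Maximizing over $H$ gives $S_j(A\pm X)\le S_j(A)\pm\operatorname{tr}\Pi X+1/2$. Now add the two inequalities.

(b) Let $s_\pm=\lambda_j(A\pm X)$, and split $A\pm X-s_\pm I=Y_\pm-Y'_\pm$ into positive and negative parts. Then $S_j(A\pm X)=js_\pm+\operatorname{tr}Y_\pm$. Let $\bar s,Y,Y'$ be the half sums, and $s,\Delta,\Delta'$ the half differences, of the pairs $s_\pm,Y_\pm,Y'_\pm$. We obtain

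$$A-\bar sI=Y-Y',\qquad X-sI=\Delta-\Delta',\qquad\pm\Delta\le Y,\qquad\pm\Delta'\le Y'.$$

Let $\rho=\operatorname{diag}(Y'_{11},Y_{22})\ge0$. Then

$$\psi(X)/2=j\bar s+\operatorname{tr}Y-\operatorname{tr}A_{11}=\operatorname{tr}\rho .$$

The diagonal entries of $A-\bar sI=Y-Y'$ show that $f(\bar s)\le\operatorname{tr}\rho\le1$. Hence $\alpha\le\bar s\le\beta$, and

$$Y_{11}=A_{11}-\bar sI+Y'_{11}\le M_{11}+\rho_{11}.$$

Every positive semidefinite matrix is at most twice its block diagonal part. So, with $L=\Pi M$,

$$\pm\Delta\le2(L+\rho)=2GG^T,\qquad G=[\,L^{1/2},\ \rho^{1/2}\,].$$

It follows that $\Delta=2GCG^T$ for a symmetric $C$ with $\|C\|\le1$. Indeed $\Delta$ vanishes on $\ker G^T$, and we may take $C=\frac12G^+\Delta(G^+)^T$, where $G^+$ is the pseudoinverse. Expanding,

$$\Delta=2L^{1/2}C_1L^{1/2}+2\big(L^{1/2}C_2\rho^{1/2}+\rho^{1/2}C_2^TL^{1/2}\big)+2\rho^{1/2}C_3\rho^{1/2},$$

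where each $C_i$ has norm at most one.

The first term is $M^{1/2}(2\Pi C_1\Pi)M^{1/2}$. Every $Z\in\mathcal B$ has $\|ZL^{1/2}\|_2\le1$ and $\|Z\|\le1$. The remaining terms therefore have total $\nu$-norm at most

$$4\sqrt{\operatorname{tr}\rho}+2\operatorname{tr}\rho\le4\sqrt{\psi(X)}.$$

The same argument applies to $\Delta'$, with $I-\Pi$ in place of $\Pi$. Subtracting the two decompositions proves (b).

Both theorems admit the same reduction. It is enough to show that, for each fixed $j$, the inequality fails with probability at most $1/(4k)$. Take any number $a$ larger than its right-hand side, and divide $A$ and all the $X_i$ by $a$. The right-hand side is now less than one, and it suffices to bound the probability that the left-hand side exceeds one. We may then let $a$ decrease to the original right-hand side.

We shall use the following bounds [13, Theorem 4.1.1]. If the $V_i$ are symmetric and $\sum V_i^2\le v^2I$, then

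$$\mathbf P(\|V(\sigma)\|\ge t)\le2ke^{-t^2/2v^2},\qquad\mathbf E\|V(\sigma)\|\le v\sqrt{2\log2k}.\tag{5}$$

**Proof of theorem 1:** Assume that $\sum\psi(X_i)\le1$. Decompose each $X_i$ as in lemma 2(b), and discard the multiple of $I$, which does not affect $\psi$. By (4) and the Cauchy-Schwarz inequality,

$$\nu(X(\sigma))\le\|V(\sigma)\|+8\sqrt m .$$

Apply (5) with $v^2=4m$. Except with probability $1/(4k)$,

$$\|V(\sigma)\|\le\sqrt{8m\log(8k^2)}\le5\sqrt{m\log2k}.$$

Since $k\ge2$, we then have $\nu(X(\sigma))\le13\sqrt{m\log2k}$. Lemma 2(a) completes the proof for any $\kappa\le1/52$.

The factor $\sqrt{\log 2k}$ in theorem 1 cannot be improved. There are diagonal matrices of order $2^m+1$ for which $S_1(A+X(c))=\max(1,\sum|c_i|)$, and these force $\delta\le1/\sqrt m$.

For theorem 2 we need a Khintchine inequality for $\nu$, which is proved in the appendix.

**Lemma 3:** With $\epsilon$ as in theorem 2,

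$$\mathbf E\,\nu(X(\sigma))\le576\sqrt{2\log2k}\ \mathbf E\,\nu(X(\epsilon)).$$

**Proof of theorem 2:** Assume that $\mathbf E\psi(X(\epsilon))\le1$. Lemma 2(b), inequality (4) and the convexity of $\psi$ give, for every symmetric $X$,

$$\min_s\nu(X-sI)\le10\max(1,\psi(X)).$$

By the Hahn-Banach theorem there is a linear functional $\ell$ with $\ell(I)=1$ and $|\ell(X)|\le\nu(X)/\nu(I)$. It satisfies $\nu(X-\ell(X)I)\le2\min_s\nu(X-sI)$. After replacing each $X_i$ by $X_i-\ell(X_i)I$, we may therefore assume that

$$\mathbf E\,\nu(X(\epsilon))\le40 .$$

A scalar sum $\xi=\sum t_i\epsilon_i$ has $\mathbf E\xi^4\le3(\mathbf E\xi^2)^2$, so Hölder's inequality gives $\sum t_i^2\le3(\mathbf E|\xi|)^2$. Hence

$$\Lambda^2:=\max_{Z\in\mathcal B}\sum_i(\operatorname{tr}X_iZ)^2\le3\cdot40^2 .$$

Talagrand's inequality [14] states that the norm $\nu(X(\sigma))$ exceeds its median by $t$ with probability at most $4e^{-t^2/8\Lambda^2}$. The median is at most twice the mean, which lemma 3 controls. Consequently

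$$\nu(X(\sigma))\le C\sqrt{\log2k}$$

except with probability $1/(4k)$, where $C$ is universal. Lemma 2(a) completes the proof for any $\kappa\le1/(4C)$.

## Linear Programming

Let $P\subset\mathbf R^d$ be a polytope with nonempty interior and $P=-P$. Put $h_P(c)=\max_{x\in P}\langle c,x\rangle$. We say that a realization *achieves the factor $D\ge1$ at $c$* if some steady output $x$ for $c$ satisfies

$$x\in P,\qquad\langle c,x\rangle\ge h_P(c)/D .$$

Asking this of only one steady output makes the lower bound stronger.

Our example comes from the standard construction of four-wise independent signs [15]. Let $d\ge2$, choose $r$ with $d<2^r\le2d$, and take distinct nonzero elements $t_1,\dots,t_d$ of the field with $2^r$ elements. For each pair $(a,b)$ of field elements define a sign vector $\omega$ by

$$\omega_i=(-1)^{\operatorname{Tr}(at_i+bt_i^3)},$$

where $\operatorname{Tr}$ is the trace to the field with two elements. This gives a list $\Omega$ of at most $4d^2$ vectors. A uniformly chosen member $\epsilon$ of the list has uniform coordinates, any four of which are independent. Let

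$$P_d=\{x:\ |\langle\omega,x\rangle|\le1\ \text{ for all }\omega\in\Omega\}.$$

This set is bounded because $\mathbf E\langle\epsilon,x\rangle^2=|x|^2$.

**Theorem 3:** Suppose that a realization of order $k$ achieves the factor $D$ for $P_d$ at every integer vector $c$ with $\max|c_i|\le d$. Then

$$\log2k\ \ge\ \frac{\kappa^2d}{8D^2\log(32d^2)} .$$

**Proof:** Take $c_0=0$. For $\omega\in\Omega$, the costs $\pm d\omega$ have steady outputs in $P_d$. Lemma 1 therefore gives $\chi(d\omega)\le2d$. Apply theorem 2 with $X_i=dN_i$ and use (3). With probability at least $3/4$,

$$\chi(\delta d\sigma)\le2d .$$

Let $\tau=\sqrt{2d\log(32d^2)}$. By Hoeffding's inequality, with probability at least $3/4$ we have $|\langle\omega,\sigma\rangle|\le\tau$ for every $\omega\in\Omega$. Fix a $\sigma$ with both properties. Then $\pm\sigma/\tau\in P_d$, and so

$$h_{P_d}(\pm\sigma)\ge d/\tau.\tag{6}$$

Now apply lemma 1 with $b=\sigma$ and $s=\delta d$. By hypothesis the outputs can be chosen with $g\ge2d/(\tau D)$. Hence

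$$\delta d\le1+\tau D\le2\tau D,$$

which rearranges to the stated bound.

Thus every fixed factor requires order at least $\exp(cd/\log d)$. If $k$ is polynomial in $d$, then $D$ is at least a constant times $\sqrt d/\log d$. For comparison, John's ellipsoid gives the factor $\sqrt d$ for every centrally symmetric polytope.

The next theorem shows that the bound is nearly attained by applying Brockett's original construction to a subset of $P$. The choice of the subset is due to Barvinok [16], and we include the short argument.

**Theorem 4:** Let $3\le D\le\sqrt d$. Every centrally symmetric polytope $P\subset\mathbf R^d$ has a realization of order $k$, with

$$\log k\le30\,d\,(\log D)/D^2,$$

for which every steady output, for every $c$, is feasible and achieves the factor $D$. One may take $Q$ of rank one, $N_0=0$ and the $N_i$ diagonal.

**Proof:** Let $r=\lceil2ed/D^2\rceil\le7d/D^2$. The tensors $x^{\otimes r}$, $x\in P$, span a space of dimension

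$$n=\binom{d+r-1}{r}\le\big(e(1+d/r)\big)^r\le D^{2r}.$$

John's theorem, applied to the convex hull of the points $\pm x^{\otimes r}$, provides at most $n(n+1)/2$ points $y_l\in P$ such that

$$\max_{x\in P}|\ell(x^{\otimes r})|\le\sqrt n\,\max_l|\ell(y_l^{\otimes r})|$$

for every linear functional $\ell$. Taking $\ell=c^{\otimes r}$ gives $h_P(c)\le D\max_l|\langle c,y_l\rangle|$.

Use Brockett's construction with the points $\pm y_l$ in place of the vertices. Every output is a convex combination of these points, and every steady output has value $\max_l|\langle c,y_l\rangle|$. The order is at most $n(n+1)\le2D^{4r}$.

## The Assignment Problem

The polytope $P_d$ was designed for the purpose. A familiar problem is also out of reach, provided that we ask for greater accuracy. In the assignment problem the cost $c$ is an $n$ by $n$ matrix, and $\langle c,x\rangle$ is to be maximized over doubly stochastic matrices $x$.

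**Theorem 5:** Let $n\ge9$ and $\eta\ge0$. Suppose that, for every integer matrix $c$ with entries in $[-n,n]$, a realization of order $k$ has a steady output which is doubly stochastic and whose value is within $\eta$ of the maximum. Then

$$\log2k\ \ge\ \frac{\kappa^2n}{64(1+4\eta)^2}.$$

**Proof:** Let $m=4\lfloor(n-1)/8\rfloor$, so that $2m+1\le n\le4m$, and let $\theta=m/4$. If $\eta>m/4$, the right-hand side is less than $\log2$ and there is nothing to prove. We assume that $\eta\le m/4$.

Regard matrix entries as arcs of a directed graph. Give $2m+1$ of the nodes the names $0,1^+,1^-,\dots,m^+,m^-$. The *forward* arcs go from $0$ to both nodes $1^\pm$, from each of $i^\pm$ to both nodes $(i+1)^\pm$, and from both nodes $m^\pm$ to $0$.

Let $c_0$ be $-m/2$ on the two forward arcs leaving $0$, zero on the other forward arcs and on all loops, and $-n$ everywhere else. Let $b_i$ be $+1$ on the forward arcs leaving $i^+$, $-1$ on those leaving $i^-$, and zero elsewhere.

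Every cycle of forward arcs passes through $0$. Hence each permutation matrix $\pi\ne I$ satisfies

$$\langle c_0,\pi\rangle\le-2\theta,\qquad|\langle b_i,\pi\rangle|\le1,$$

while both quantities vanish for $\pi=I$.

For the costs $c_0\pm\theta b_i$, the identity has value zero and every other permutation has value at most $-\theta$. Write a nearly optimal output as a convex combination of permutations. It puts weight at most $\eta/\theta$ on those other than $I$, so $|\langle b_i,x\rangle|\le\eta/\theta$. Lemma 1 gives

$$\chi(\theta b_i)\le2\eta .$$

By theorem 1, with $X_i=\theta N(b_i)$, and by (3), there are signs $\sigma_i$ such that $b=\sum\sigma_ib_i$ satisfies

$$\chi(sb)\le2m\eta,\qquad s=\delta\sqrt m/4 .$$

For either of the costs $c_0\pm b$, a cycle of forward arcs can select the favorable node in every layer. With the remaining nodes fixed, this gives a permutation of value $m/2$. Since $\langle c_0,x\rangle\le0$ for every doubly stochastic $x$, nearly optimal outputs satisfy $\pm\langle b,x_\pm\rangle\ge m/2-\eta$. Thus $g\ge m/2$ in lemma 1, and $s\le1+4\eta$.

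Substituting the value of $\delta$ and using $m\ge n/4$ gives the result. All the costs at which the hypothesis was used have integer entries in $[-n,n]$.

The order is therefore exponential in $n$ for bounded $\eta$, and superpolynomial whenever $\eta=o(\sqrt{n/\log n})$. Brockett's construction gives the upper bound $n!$. We have not closed the gap between $n$ and $n\log n$ in the exponent.

## Relationship with Extended Formulations and Embeddings

The convex hull of an isospectral set has a semidefinite description of size polynomial in $k$ [17]. Lower bounds for semidefinite formulations, such as those of Lee, Raghavendra and Steurer [8] and Pelleriti and Pokutta [9], therefore limit what (1) can do for the problems treated there. The second of these papers also uses bounded independence, of an order growing with the problem. Such bounds apply to all semidefinite programs, and so cannot separate (1) from linear programming itself. Theorems 3 and 5 do separate them.

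Our model has limits. It does not cover an arbitrary readout unrelated to the encoding (2), or computation by initial states which avoid the maximizers.

Suppose, however, that the readout is affine and that *every* state has a feasible output, as in Brockett's construction. Then theorems 3 and 5 hold however $N$ and $H(0)$ are chosen from $c$, with the spectrum of $H$ fixed, and whenever the state is read. Indeed, if some state has a good output for $c$, then the steady outputs of (2), with the same readout and $N_0=0$, are at least as good.

Theorem 2 also has a consequence for normed spaces. Lower bounds for embeddings into one fixed target space have been obtained from random polytopes [18]. In the following statement the source is explicit, and the target norm may be chosen to suit it.

**Theorem 6:** Let $\|\cdot\|_*$ be any norm on real $k$ by $k$ matrices which is invariant under left and right multiplication by orthogonal matrices. If a linear map $F$ satisfies $h_{P_d}(c)/D\le\|F(c)\|_*\le h_{P_d}(c)$ for all $c\in\mathbf R^d$, then

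$$\log4k\ \ge\ \frac{\kappa^2d}{2D^2\log(32d^2)} .$$

**Proof:** Apply theorem 2 in order $2k$, with $A=0$, with $\epsilon$ uniform on $\Omega$, and with

$$X(c)=\begin{bmatrix}0&F(c)\\F(c)^T&0\end{bmatrix}.$$

For $j\le k$, $\psi_j(X(c))$ is twice the sum of the $j$ largest singular values of $F(c)$. Ky Fan's dominance theorem and the convexity of the norm give, with probability at least $3/4$,

$$\delta\|F(\sigma)\|_*\le\mathbf E\|F(\epsilon)\|_*\le1,\qquad\delta=\kappa/\sqrt{\log4k}.$$

Choosing such a $\sigma$ which also satisfies (6), we obtain $\delta d\le\tau D$.

## References

[1] R. W. Brockett, "Dynamical Systems That Sort Lists, Diagonalize Matrices and Solve Linear Programming Problems," *Proc. IEEE Conf. on Decision and Control*, Austin, 1988. (Also *Linear Algebra Appl.*, Vol. 146, (1991), pp. 79-91.)

[2] U. Helmke, "Isospectral Flows and Linear Programming," *J. Austral. Math. Soc. Ser. B*, Vol. 34, (1993), pp. 495-510.

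[3] L. Faybusovich, "Dynamical Systems Which Solve Optimization Problems with Linear Constraints," *IMA J. Math. Control Inform.*, Vol. 8, (1991), pp. 135-149.

[4] R. W. Brockett and W. S. Wong, "A Gradient Flow for the Assignment Problem," in *New Trends in Systems Theory*, Birkhäuser, 1991.

[5] C.-K. Li, Y.-T. Poon and Y.-S. Wang, "Joint Numerical Ranges and Commutativity of Matrices," arXiv:2002.02768.

[6] F. Lust-Piquard and G. Pisier, "Non Commutative Khintchine and Paley Inequalities," *Ark. Mat.*, Vol. 29, (1991), pp. 241-260.

[7] U. Haagerup and M. Musat, "On the Best Constants in Noncommutative Khintchine-Type Inequalities," *J. Funct. Anal.*, Vol. 250, (2007), pp. 588-624.

[8] J. R. Lee, P. Raghavendra and D. Steurer, "Lower Bounds on the Size of Semidefinite Programming Relaxations," *Proc. ACM Symp. on Theory of Computing*, 2015.

[9] N. Pelleriti and S. Pokutta, "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence," arXiv:2612.35578.

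[10] J. J. Duistermaat, J. A. C. Kolk and V. S. Varadarajan, "Functions, Flows and Oscillatory Integrals on Flag Manifolds and Conjugacy Classes in Real Semisimple Lie Groups," *Compositio Math.*, Vol. 49, (1983), pp. 309-398.

[11] N. Tomczak-Jaegermann, "The Moduli of Smoothness and Convexity and the Rademacher Averages of Trace Classes $S_p$," *Studia Math.*, Vol. 50, (1974), pp. 163-182.

[12] C. Le Merdy and F. Sukochev, "Rademacher Averages on Noncommutative Symmetric Spaces," *J. Funct. Anal.*, Vol. 255, (2008), pp. 3329-3355.

[13] J. A. Tropp, "An Introduction to Matrix Concentration Inequalities," *Found. Trends Mach. Learn.*, Vol. 8, (2015), pp. 1-230.

[14] M. Talagrand, "An Isoperimetric Theorem on the Cube and the Kintchine-Kahane Inequalities," *Proc. Amer. Math. Soc.*, Vol. 104, (1988), pp. 905-909.

[15] N. Alon, L. Babai and A. Itai, "A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem," *J. Algorithms*, Vol. 7, (1986), pp. 567-583.

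[16] A. Barvinok, "Thrifty Approximations of Convex Bodies by Polytopes," *Int. Math. Res. Notices*, (2014), pp. 4341-4356.

[17] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[18] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn and E. Waingarten, "Approximate Near Neighbors for General Symmetric Norms," *Proc. ACM Symp. on Theory of Computing*, 2017.

## Appendix

Here we prove lemma 3. The method is the fourth moment truncation of Haagerup and Musat [7]. The additional work is to make one truncation respect all three constraints defining $\mathcal B$.

For a random matrix $F$ with coefficients $F_i=\mathbf E\epsilon_iF$, and for any fixed matrix $W$, Bessel's inequality gives

$$\sum_i\|F_iW\|_2^2\le\mathbf E\|FW\|_2^2.\tag{7}$$

The same holds with $\sigma$ in place of $\epsilon$.

The functions $1$ and $\epsilon_i\epsilon_l$, $i<l$, are orthonormal. For symmetric $U_i$ and arbitrary $W_i$ it follows that

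$$\begin{aligned}\mathbf E\|U(\epsilon)W(\epsilon)\|_2^2&=\Big\|\sum_iU_iW_i\Big\|_2^2+\sum_{i<l}\|U_iW_l+U_lW_i\|_2^2\\&\le3\Big\|\sum_iU_i^2\Big\|\sum_i\|W_i\|_2^2.\end{aligned}\tag{8}$$

Similarly, for any $m$ by $m$ matrix $\Gamma$,

$$\mathbf E(\epsilon^T\Gamma\epsilon)^2\le(\operatorname{tr}\Gamma)^2+2\|\Gamma\|_2^2\le3\|\Gamma\|_1^2.\tag{9}$$

Call a list of symmetric matrices $(V_i)$ *admissible* if $V_i=V_i^\circ$ and $\sum V_i^2\le I$. On lists of symmetric matrices $(Z_i)$ define

$$p_1=\Big\|\sum Z_i^2\Big\|^{1/2},\qquad p_2=\Big(\sum\|Z_iM^{1/2}\|_2^2\Big)^{1/2},$$

$$p_3=\max_{(V_i)\text{ admissible}}\ \sum\operatorname{tr}V_iM^{1/2}Z_iM^{1/2}.$$

Their maximum $p$ is a norm. Let $q$ be the largest value of $\sum\operatorname{tr}X_iZ_i$ subject to $p(Z_1,\dots,Z_m)\le1$. We shall show that

$$\mathbf E\nu(X(\sigma))\le\sqrt{2\log2k}\ q,\qquad q\le576\,\mathbf E\nu(X(\epsilon)).\tag{10}$$

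For the first inequality, choose a random $F\in\mathcal B$ with $\operatorname{tr}X(\sigma)F=\nu(X(\sigma))$. By (7), its coefficients $F_i=\mathbf E\sigma_iF$ have $p_1\le1$ and $p_2\le1$. For admissible $(V_i)$, (4) and (5) give

$$\sum\operatorname{tr}V_iM^{1/2}F_iM^{1/2}=\mathbf E\operatorname{tr}V(\sigma)M^{1/2}FM^{1/2}\le\mathbf E\|V(\sigma)\|\le\sqrt{2\log2k}.$$

Since $\mathbf E\nu(X(\sigma))=\sum\operatorname{tr}X_iF_i$, the first inequality follows.

For the second, let $(Z_i)$ attain $q$. Write $Z=Z(\epsilon)$, and put

$$u=\|ZM^{1/2}\|_2^2,\qquad v=\|M^{1/2}Z^\circ M^{1/2}\|_1 .$$

Then $\mathbf Eu=p_2^2\le1$. We can write $v=\operatorname{tr}VM^{1/2}ZM^{1/2}$ for a random symmetric block diagonal contraction $V$. Its coefficients are admissible by (7), so $\mathbf Ev\le p_3\le1$.

Let $K=12$, and let $\mathcal E$ be the event that $u>K^2$ or $v>K^2$. Then $\mathbf P(\mathcal E)\le2/K^2$. Define $h(t)=1/t$ for $|t|>K$ and $h(t)=0$ otherwise, and put

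$$B=Zh(Z)Z,\qquad G=1_{\mathcal E^c}(Z-B),\qquad R=Z-G=1_{\mathcal E}Z+1_{\mathcal E^c}B .$$

Outside $\mathcal E$ we have $\|G\|\le K$ and $\operatorname{tr}MG^2\le u\le K^2$. Passing to the block diagonal part does not increase the trace norm, so also

$$\|M^{1/2}G^\circ M^{1/2}\|_1\le v+\|M^{1/2}BM^{1/2}\|_1\le v+u/K\le2K^2 .$$

Thus $G\in2K^2\mathcal B$ always. With $R_i=\mathbf E\epsilon_iR$,

$$q=\mathbf E\operatorname{tr}X(\epsilon)Z\le2K^2\,\mathbf E\nu(X(\epsilon))+q\,p(R_1,\dots,R_m).\tag{11}$$

It remains to show that $p(R_1,\dots,R_m)\le1/2$.

Fix a matrix $W$ and let $w=\sum\|Z_iW\|_2^2$. The quantity $\|ZW\|_2^2$ is a positive semidefinite quadratic form in $\epsilon$ with trace $w$. By (9) and the Cauchy-Schwarz inequality,

$$\mathbf E\,1_{\mathcal E}\|ZW\|_2^2\le\sqrt6\,w/K .$$

Also $\|BW\|_2\le\|Z^2W\|_2/K$, so (8) gives $\mathbf E\|BW\|_2^2\le3w/K^2$. By (7),

$$\sum\|R_iW\|_2^2\le\big(\sqrt6/K+3/K^2\big)w\le w/4 .$$

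Taking $W$ to be an arbitrary unit vector, and then $W=M^{1/2}$, shows that $p_1$ and $p_2$ are at most $1/2$ on $(R_i)$.

Finally let $(V_i)$ be admissible, and put $\Gamma_{il}=\operatorname{tr}V_iM^{1/2}Z_lM^{1/2}$. For any orthogonal $m$ by $m$ matrix $O$, the list $V'_l=\sum_iO_{il}V_i$ is again admissible. Hence

$$\|\Gamma\|_1=\max_O\sum_{i,l}O_{il}\Gamma_{il}\le1 .$$

Using (9) for the first term below and (8) for the second, we find

$$\begin{aligned}\sum\operatorname{tr}V_iM^{1/2}R_iM^{1/2}&=\mathbf E\,1_{\mathcal E}\,\epsilon^T\Gamma\epsilon+\mathbf E\,1_{\mathcal E^c}\operatorname{tr}V(\epsilon)M^{1/2}Zh(Z)ZM^{1/2}\\&\le\frac{\sqrt6}K+\frac1K\big(\mathbf E\|V(\epsilon)M^{1/2}Z\|_2^2\big)^{1/2}(\mathbf Eu)^{1/2}\\&\le\frac{\sqrt6+\sqrt3}{K}<\frac12 .\end{aligned}$$

So $p(R_1,\dots,R_m)\le1/2$, and (11) yields $q\le4K^2\,\mathbf E\nu(X(\epsilon))$. This establishes (10) and lemma 3.
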